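# Recognizing Truthful Questionnaires Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multiple-choice question about an uncertain event admits a payment that induces truthful answers exactly when its answers form a power diagram. For a single question this can be tested in polynomial time. A questionnaire, however, can admit such a payment even though one of its questions does not. We determine how hard it is to tell when this happens.

Fix any question whose answers divide the simplex of distributions into rational convex polytopes, and which admits no truthful payment. Enlarge the outcome space and append questions asking which of two or three random variables has the largest mean, each truthful on its own. We prove that deciding whether the resulting questionnaire admits a truthful payment is EXP-complete. With no complexity assumption, it requires worst-case time exponential in the number of outcomes. The proof shows that truthful payments can encode the solutions of exponentially large systems of linear inequalities. We also construct such questionnaires that admit truthful payments, but only with exponentially many digits and, under a fixed budget, doubly exponentially weak incentives.

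**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Economics, Theory

**Keywords:** Questionnaires, elicitation, power diagrams, computational complexity

## 1. INTRODUCTION

A principal hands an expert a list of multiple-choice questions about a future event, and pays her once the outcome is known. The payment may depend on all her answers and on the outcome. For which lists can the principal make it in her interest to answer every question correctly?

Payments that elicit probabilities and means are classical (see Savage [15]). For one multiple-choice question, Lambert and Shoham [10] show that a truthful payment exists if and only if the sets of distributions under which the answers are correct form a power diagram. Frongillo and Kash [8] place this result in a general convex-analytic framework. The condition is easy to check. Criteria go back to Aurenhammer [1] and Rybnikov [13], and Borgwardt and Frongillo [2] give a linear program of polynomial size.

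If every question on the list passes the test, the principal can add up the payments. As Lambert and Shoham point out, the list can also be truthful when some question fails. For example, in a three-horse race, they show that no truthful payment exists for the question *"Does horse 1 win with probability at least 1/2? If so, which of horses 2 and 3 is more likely to win?"*. Yet one does exist as soon as we also ask *"Does horse 2 win with probability at least 1/4?"* (Section 7.1).

Lambert and Shoham treat a questionnaire by merging it into one question, with an answer for each combination of answers. This yields a test of exponential size. One might hope for something better, such as a condition on a few questions or a few beliefs at a time. Mechanism design has such a condition: with finitely many alternatives and a convex domain, two types always witness a failure of truthfulness (Saks and Yu [14]).

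We show that no efficient test exists for questionnaires, and that a single bad question is enough to cause the difficulty. Let $\Upsilon$ be *any* question whose answers divide the simplex into rational convex polytopes and which has no truthful payment. Consider questionnaires, on enlarged outcome spaces, made of $\Upsilon$ and of individually truthful questions with at most three answers. Write $n$ for the number of outcomes.

- Their truthful payments can be made to project onto the solution set of any system of inequalities $\xi_a+\xi_b>\xi_c+\xi_d$ described by Boolean circuits (Theorem 5.1).
- Deciding whether a truthful payment exists is EXP-complete, and needs time $2^{\Omega(n)}$ in the worst case (Theorem 6.1). Hence neither answer has polynomially checkable certificates unless $\mathrm{NP}=\mathrm{EXP}$.
- Some of them admit truthful payments, but only with $2^{\Omega(n)}$ digits. With a unit budget, some clearly wrong answer then costs the expert at most $2^{-2^{\Omega(n)}}$ (Theorem 6.2).
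- Even when short truthful payments exist, evaluating any truthful payment can be PSPACE-hard (Theorem 6.3).

These results concern direct implementation, in which the expert is asked the listed questions and nothing more.

We borrow several tools. The encoding of Horn logic by linear inequalities is due to Dobkin, Lipton and Reiss [6]. The passage to exponential time through succinct descriptions follows Papadimitriou and Yannakakis [12]; see Feigenbaum, Koller and Shor [7] for zero-sum games. Formula (3) below adapts the Lovász extension [11]. What is new, to our knowledge, is that exponentially large systems arise from polynomially many explicit questions, and that every obstruction to truthfulness of a rational convex question can generate them.

Sections 2 and 3 give the model and notation. Section 4 contains the basic criterion and the upper bounds. Section 5 proves the encoding theorem, and Section 6 derives the lower bounds. Section 7 gives examples.

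## 2. MODEL

The event has a finite set of outcomes $\Omega$. A risk-neutral expert holds a belief $P$ in the simplex $\Delta(\Omega)$.

*Definition 1.* A *convex question* $\Upsilon$ assigns to each of finitely many answers $a$ a polytope $\Upsilon(a)\subseteq\Delta(\Omega)$, its *cell*. The cells cover $\Delta(\Omega)$, and their interiors are nonempty and pairwise disjoint. Answer $a$ is *correct* at $P$ if $P\in\Upsilon(a)$. The question is *rational* if its cells are given by linear inequalities with rational coefficients.

These are the questions that meet the necessary conditions of [10, Proposition 4.1]. A basic instance is the *largest-mean question*: *"Which of $X_1,\dots,X_m$ has the largest mean?"*, where each $X_i$ is the strict maximizer under some belief. Paying $X_i(\omega)$ for answer $i$ makes it truthful. A question on $\Omega$ can also be asked when the outcome space is $\Omega\times\Omega_1$, in which case it refers to the marginal on $\Omega$.

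A *questionnaire* $\mathcal Q$ is a finite list of convex questions $\Upsilon_i$. A *response* $a=(a_i)$ gives one answer to each, and is correct on the cell $\mathcal Q(a)=\bigcap_i\Upsilon_i(a_i)$. We call $a$ *coherent* if this cell has nonempty interior. The coherent cells form a convex question.

*Definition 2.* A *payoff* specifies an amount $\Pi(a,\omega)$ for each response and outcome. It is *truthful* if, at every belief, every response that maximizes the expected payoff is correct. A questionnaire is *directly implementable* if it has a truthful payoff. We write
$$V_\Pi(P)=\max_a\ \mathbb E_{\omega\sim P}[\Pi(a,\omega)].$$

Under a truthful payoff, a coherent response $a$ is optimal exactly on $\mathcal Q(a)$, because it is the only correct response in the interior of that cell. Incoherent responses can always be discouraged by a low constant payment. Definition 2 therefore asks that the merged question formed by the coherent cells have a strictly proper payoff in the sense of [10].

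## 3. NOTATION

Let $D$ be a polytope. Interiors and hyperplanes are taken in its affine hull. We fix an equation $\ell=0$ for each hyperplane, and use $\ell$ to denote both. A function on $D$ is *piecewise affine* if it is continuous and is affine on each chamber of a finite hyperplane arrangement.

In each argument we fix one arrangement containing all the hyperplanes involved. A point is *generic* if it is interior to $D$ and lies on exactly one of them. Near a generic point of $\ell$, a piecewise affine function $f$ equals an affine function plus $\beta|\ell|$. We call $\beta$ the *bend* of $f$ there. It is linear in $f$ and constant on each facet of the arrangement.

We use two standard facts (see, for example, [3]). The function $f$ is convex if and only if all its bends are nonnegative. It is affine on any open convex set in which all its bends vanish.

The *wall set* $W(\mathcal Q)$ consists of the interior points at which some question has two correct answers. A *wall hyperplane* of a question is a hyperplane that meets the interior and is spanned by a facet of one of its cells.

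A *subcube* of $\{0,1\}^J$ is obtained by fixing some coordinates. For $T:\{0,1\}^J\to\mathbb R$, the difference $\partial_jT$ is the value of $T$ with coordinate $j$ set to 1, minus its value with that coordinate set to 0.

## 4. CHARACTERIZATION RESULTS

Suppose that the questions depend on $P$ only through $\pi(P)$, where $\pi$ is an affine map onto a polytope $D$. We then regard cells and walls as subsets of $D$. A piecewise affine function on $D$ *fits* $\mathcal Q$ if its bend is positive at the generic points in $W(\mathcal Q)$ and zero at all other generic points. Such a function is affine near every interior point outside $W(\mathcal Q)$.

The next lemma restates the power diagram criterion of [10] in the form that we need.

**LEMMA 4.1.** *If $f$ fits $\mathcal Q$, then $f\circ\pi=V_\Pi$ for some truthful payoff $\Pi$. Conversely, if $\Pi$ is truthful, then $V_\Pi$ differs by an affine function from $f\circ\pi$, for some $f$ that fits $\mathcal Q$.*

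PROOF. Let $f$ fit $\mathcal Q$. It is convex, and agrees on each coherent cell with an affine function $f_a\le f$. The set $\{f=f_a\}$ is convex. If it were larger than $\mathcal Q(a)$, it would contain a neighborhood of a generic point on a facet of $\mathcal Q(a)$. This is impossible, since the bend there is positive. So $\{f=f_a\}=\mathcal Q(a)$. Give each coherent response $a$ the payment whose expectation is $f_a\circ\pi$, and give the others a constant below $\min f$.

Conversely, let $\Pi$ be truthful. If two coherent cells meet in codimension one along a hyperplane $\ell$, their expected payoffs differ by a multiple of $\ell\circ\pi$. Any two coherent cells are joined by a chain of such pairs. After subtracting the expected payoff of one fixed coherent response, $V_\Pi$ therefore has the form $f\circ\pi$. The function $f$ is convex and affine on each coherent cell, and distinct cells have distinct affine pieces. Hence $f$ fits $\mathcal Q$. □

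**PROPOSITION 4.1.** *Direct implementability of a rational questionnaire with $n$ outcomes and description length $L$ can be decided in time $L^{O(n)}$. In particular, the problem is in EXP.*

PROOF. The input hyperplanes determine $L^{O(n)}$ chambers and vertices, so the coherent cells and their vertices can be listed in time $L^{O(n)}$. For each ordered pair of distinct coherent responses $a,b$, require $\mathbb E_P[\Pi(a,\omega)-\Pi(b,\omega)]$ to be nonnegative at every vertex $P$ of $\mathcal Q(a)$, and at least 1 at the average of these vertices. This is a linear program of size $L^{O(n)}$.

A truthful payoff satisfies it after scaling. Conversely, a solution makes $a$ the only optimal coherent response in the interior of $\mathcal Q(a)$. The convex set on which $b$ is optimal then cannot extend beyond $\mathcal Q(b)$, so the solution gives a truthful payoff. □

Questions can help one another only when their walls are aligned. Call $\mathcal Q$ *unlinked* if wall hyperplanes of different questions are always distinct, and their intersection, when nonempty, lies in no third wall hyperplane.

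**PROPOSITION 4.2.** *An unlinked questionnaire is directly implementable if and only if each of its questions is.*

PROOF. IF PART. Add the payoffs. This works for every questionnaire.

ONLY IF PART. Let $f$ fit $\mathcal Q$, and fix a question $\Upsilon_i$. Along a path that crosses the wall hyperplanes at generic points, add up the changes in the affine piece of $f$ at the hyperplanes of $\Upsilon_i$ only.

This sum vanishes on a small loop around any flat of codimension two. That is clear if all or none of the hyperplanes through the flat belong to $\Upsilon_i$. Otherwise exactly two hyperplanes contain the flat. Their equations are independent, so the changes across each cancel separately.

The interior of the simplex is simply connected, so the sum depends only on the endpoints of the path. It defines a piecewise affine function that fits $\Upsilon_i$. □

## 5. PAYOFF FUNCTIONS

We now show how complicated the set of truthful payoffs can be when walls are aligned.

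*Definition 3.* A *succinct system* $S$ consists of four Boolean circuits $\alpha_1,\dots,\alpha_4:\{0,1\}^p\to\{0,1\}^p$ with gates of fan-in at most two. Its *size* is $p$ plus the number of gates. A *solution* is a function $\xi:\{0,1\}^p\to\mathbb R$ such that
$$\xi(\alpha_1(c))+\xi(\alpha_2(c))-\xi(\alpha_3(c))-\xi(\alpha_4(c))>0\qquad\text{for all }c\in\{0,1\}^p .$$
The left-hand sides are the *slacks*.

From here to the end of Section 6, implied constants may depend on $\Upsilon$.

**THEOREM 5.1.** *Let $\Upsilon$ be a rational convex question on $\Omega$ that is not directly implementable. There are finitely many rational numbers $\gamma_i$ and rational distributions $x_i\in\Delta(\Omega)$ with the following property.*

*From a succinct system $S$ of size $s$, one can construct in polynomial time a set $\Omega_1$ of size $O(s)$ and a questionnaire $\mathcal Q_S$ on $\Omega\times\Omega_1$. It consists of $\Upsilon$ and $O(s^2)$ rational largest-mean questions with at most three answers. For each $v\in\{0,1\}^p$, one can compute in polynomial time a rational $\rho_v\in\Delta(\Omega_1)$, such that the map*
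$$\Pi\mapsto\xi_\Pi,\qquad \xi_\Pi(v)=\sum_i\gamma_i\,V_\Pi(x_i\otimes\rho_v),\tag{1}$$
*sends the truthful payoffs of $\mathcal Q_S$ onto the solutions of $S$. Each belief $x_i\otimes\rho_v$ has a unique correct response.*

In particular, $\mathcal Q_S$ is directly implementable exactly when $S$ has a solution. By the last sentence of the theorem, $\xi_\Pi(v)$ is a fixed linear combination of $O(s)$ entries of $\Pi$.

We first rewrite $S$ as a problem on a cube. We then extract from $\Upsilon$ a linear functional that detects its failure to be implementable. Applied to slices of $V_\Pi$, this functional will solve the problem on the cube.

### 5.1 Systems on a cube

A *cube system* consists of a finite set $J$, a set $\mathcal P$ of pairs in $J$, and subcubes $Z_1,\dots,Z_r,Z_+$ of $\{0,1\}^J$. A solution is a function $T:\{0,1\}^J\to\mathbb R$ such that

- $\partial_i\partial_jT=0$ everywhere, for each $\{i,j\}\in\mathcal P$;
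- $T=0$ on $Z_1,\dots,Z_r$;
- $T>0$ on $Z_+$.

**LEMMA 5.1.** *From a succinct system $S$ of size $s$, one can construct in polynomial time a cube system with $|J|+r=O(s)$, and compute for each $v$ a vertex $k(v)$, such that $\xi(v)=T(k(v))$ defines a bijection between the solutions of the two systems. The values of $T$ on $Z_+$ are the slacks of $\xi$.*

PROOF. STEP 1. Pad the circuits so that each has wires $1,\dots,q$, with $q=O(s)$. The first $p$ wires are inputs. Each later wire is a gate that reads at most two earlier wires, and the last $p$ gates are the outputs.

We express $S$ with $O(s)$ unknown functions on $\{0,1\}^q$, called *registers*, and $O(s)$ constraints of two kinds:

- (R1) a sum of distinct registers vanishes on a subcube;
- (R2) a register does not depend on a given wire.

Each register $F$ has a companion $\bar F$ with $F+\bar F=0$, so that (R1) can also subtract.

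Let the register $X$ be independent of all wires but the last $p$. It represents $\xi$. For each circuit, set $F_q=X$ and introduce registers $F_{q-1},\dots,F_p$. Require $F_{i-1}$ to be independent of wire $i$, and to equal $F_i$ on the at most four subcubes where gate $i$ is evaluated correctly. Thus $F_{i-1}$ is obtained from $F_i$ by substituting the value of gate $i$ for wire $i$. For the circuit $\alpha_h$, the register $F_p$ therefore equals $\xi(\alpha_h(c))$, where $c$ is the string on the input wires.

One more constraint (R1) defines a register $R$ equal to the slack. All registers are determined by $\xi$, and $\xi$ solves $S$ exactly when $R>0$ everywhere.

STEP 2. The cube has a coordinate $e_F$ for each register, and coordinates $a_i,b_i$ for each wire. Put in $\mathcal P$ all pairs $\{e_F,e_G\}$ and all pairs $\{a_i,b_i\}$. Require $T$ to vanish on $\{e=0\}$ and on each subcube $\{a_i=b_i=1\}$.

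These conditions say that $T$ is linear in $e$, and that in each pair of coordinates $(a_i,b_i)$ we have $T(1,1)=0$ and $T(0,1)=T(0,0)-T(1,0)$. They hold exactly when
$$T(e,a,b)=\sum_F e_F\,\Big(\prod_{i:\,b_i=1}L_i\Big)F(a),\qquad L_iF=-(1-a_i)\,\partial_iF, \tag{2}$$
for arbitrary functions $F$ on $\{0,1\}^q$. The operators $L_i$ commute.

A constraint (R1) now says that $T$ vanishes on a subcube: $e$ selects the registers, $b=0$, and $a$ ranges over the given subcube. A constraint (R2) says that $T$ vanishes where $e$ selects $F$ alone, $b$ selects $i$ alone, and $a_i=0$. Add all these subcubes to the list.

Let $Z_+$ be the subcube where $e$ selects $R$ alone and $b=0$. Let $k(v)$ be the vertex where $e$ selects $X$ alone, $b=0$, and $a=(0,\dots,0,v)$. □

### 5.2 The obstruction carried by one question

Let $\mathcal H_0$ be the set of wall hyperplanes of $\Upsilon$.

**LEMMA 5.2.** *Let $\Upsilon$ be as in Theorem 5.1. There is a finite set $\mathcal H_1$ of rational hyperplanes, disjoint from $\mathcal H_0$, such that the following holds. In the space $\mathcal E$ of functions on $\Delta(\Omega)$ that are piecewise affine for the arrangement $\mathcal H_0\cup\mathcal H_1$, there are a rational element $\varphi$ and a rational linear functional $\lambda$ with $\lambda(\varphi)=1$ and these properties:*

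*(a) Along $\mathcal H_0$, the bend of $\varphi$ is positive on $W(\Upsilon)$ and zero elsewhere. Every affine piece $\varphi_\sigma$ of $\varphi$ takes its values in $(1/3,2/3)$ on the whole simplex.*

*(b) $\lambda(g)=0$ whenever the bend of $g$ is constant along each hyperplane of $\mathcal H_1$.*

*(c) On the subspace $\mathcal E_0$ of functions whose bend along $\mathcal H_0$ vanishes outside $W(\Upsilon)$, the functional $\lambda$ is a combination of the bends on $W(\Upsilon)$, with nonnegative coefficients that are not all zero.*

PROOF. STEP 1. Let $F$ be an intersection of two cells that has codimension one, and let $\ell$ be its hyperplane. Write $F=\{\ell=0,\ g_i\le0\text{ for all }i\}$, with one rational affine function $g_i$ for each facet of $F$. No two of the functions $\ell,g_1,g_2,\dots$ are proportional. For positive rationals $c_i$, put
$$\varphi_F=\max\big(|\ell|,\ \max_i c_ig_i\big).$$
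Apart from $\ell$, this function can bend only on the hyperplanes $c_ig_i=\pm\ell$ and $c_ig_i=c_jg_j$. By avoiding finitely many values of each $c_i$ and each ratio $c_i/c_j$, we ensure that none of these belongs to $\mathcal H_0$. Along $\ell$, the bend of $\varphi_F$ is 1 on $F$ and 0 outside $F$.

Let $\varphi=1/2+\varepsilon\sum_F\varphi_F$, with a rational $\varepsilon>0$ small enough for (a). Let $\mathcal H_1$ consist of the hyperplanes outside $\mathcal H_0$ on which $\varphi$ bends.

STEP 2. Let $\mathcal N\subseteq\mathcal E$ be the subspace described in (b). No $g\in\mathcal E_0\cap\mathcal N$ has positive bend throughout $W(\Upsilon)$. Otherwise, subtracting multiples of $|\ell|$ for $\ell\in\mathcal H_1$ would give a function that fits $\Upsilon$, contradicting Lemma 4.1.

Gordan's theorem [16] states that if finitely many rational linear forms cannot be made simultaneously positive, then some nontrivial nonnegative rational combination of them is zero. So some such combination $\lambda$ of the bends on $W(\Upsilon)$ vanishes on $\mathcal E_0\cap\mathcal N$. Regard $\lambda$ as a functional on $\mathcal E_0$. Extend it to $\mathcal E_0+\mathcal N$ by zero on $\mathcal N$, and then rationally to $\mathcal E$. By (a), $\lambda(\varphi)>0$, so we can normalize. □

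By (b), $\lambda$ vanishes on affine functions and on $|\ell|$ for every $\ell\in\mathcal H_0\cup\mathcal H_1$. Since $\mathcal E$ has finite dimension, we can write $\lambda(g)=\sum_i\gamma_i\,g(x_i)$, with rational $\gamma_i$ and rational interior points $x_i$ that lie on none of these hyperplanes. These are the constants of Theorem 5.1.

### 5.3 The questionnaire

PROOF OF THEOREM 5.1. STEP 1: *Extra coordinates.* Take the cube system of Lemma 5.1, and let $K=J\cup\{u_1,\dots,u_{r+2}\}$. Write $u_*=u_{r+2}$. Regard each $Z_t$ as a subcube of $\{0,1\}^K$ with the new coordinates free, and let $\tilde Z_+$ be $Z_+$ with the new coordinates fixed to 1. Consider these conditions on $\tilde T:\{0,1\}^K\to\mathbb R$:

- (C1) $\tilde T>0$ on $\tilde Z_+$;
- (C2) $\tilde T=0$ on $\{u_1=0\}$;
- (C3) $\partial_{u_t}\tilde T=0$ on $\{u_{t+1}=0\}$, for $t\le r+1$;
- (C4) $\partial_{u_t}\partial_{u_*}\tilde T=0$ on $Z_t$, for $t\le r$;
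- (C5) $\partial_i\partial_j\tilde T=0$ for $\{i,j\}\in\mathcal P$.

By induction on $t$, (C2) and (C3) make $\tilde T$ vanish whenever some $u_t$ is 0. So $\tilde T=T\cdot\prod_tu_t$ for a function $T$ on $\{0,1\}^J$, and (C4) then says that $T=0$ on $Z_t$. The solutions of (C1)–(C5) are therefore exactly the functions $T\cdot\prod_tu_t$ with $T$ a solution of the cube system.

STEP 2: *The questions.* Let $\Omega_1=K\cup\{0\}$. For a belief on $\Omega\times\Omega_1$, let $x$ be its marginal on $\Omega$. For $j\in K$, let $y_j$ be $|K|$ times the probability that the second coordinate is $j$. The map $\pi(P)=(x,y)$ has image
$$D=\Delta(\Omega)\times\Big\{y\ge0:\ \sum_jy_j\le|K|\Big\},$$
and the second factor contains $(0,1)^K$ in its interior. Every affine function on $D$ is the mean of a random variable.

For an affine function $\ell$ on $D$, to *ask $\ell$* is to ask which of $\ell$ and $-\ell$ is larger. For a subcube $Z$, to *ask $\ell$ outside $Z$* is to ask one question for each coordinate $j$ fixed in $Z$. That question asks for the largest of
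$$\ell,\ -\ell,\ M(\theta-y_j)\qquad\text{if $j$ is fixed to 0, with }\theta\in(1/6,1/4),$$
$$\ell,\ -\ell,\ M(y_j-\theta)\qquad\text{if $j$ is fixed to 1, with }\theta\in(3/4,5/6).$$
We call $j$ its *index*. The function $\ell$ will never involve $y_j$.

In the first case the question has a *main wall* $\{\ell=0,\ y_j\ge\theta\}$ and a *side wall* $\{y_j=\theta-|\ell|/M\}$. In the second case these are $\{\ell=0,\ y_j\le\theta\}$ and $\{y_j=\theta+|\ell|/M\}$.

The questionnaire $\mathcal Q_S$ consists of $\Upsilon$ and the following questions.

- (Q1) Ask each $\ell\in\mathcal H_0$ outside $\tilde Z_+$.
- (Q2) Ask each $\ell\in\mathcal H_1$ outside $\{u_1=0\}$.
- (Q3) For $t\le r+1$ and each $\sigma$, ask $y_{u_t}-\varphi_\sigma(x)$ outside $\{u_{t+1}=0\}$.
- (Q4) For $t\le r$, ask $y_{u_t}-y_{u_*}$ outside $Z_t$.
- (Q5) Ask $y_i-y_j$ for every pair that is neither in $\mathcal P$ nor treated in (Q4). Ask $y_j-\varphi_\sigma(x)$ for every $\sigma$ and every $j\in J\cup\{u_*\}$. Ask $y_j-1/3$ for every $j\in K$.

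There are $O(s^2)$ questions. Give each three-answer question a different $\theta$, with a common denominator $O(s^2)$. Take $M=O(s^3)$ so large that the closed intervals $\theta\pm\max_D|\ell|/M$ are pairwise disjoint and lie in $(1/6,1/4)\cup(3/4,5/6)$. Each side wall then lies in its own thin range of values of its index.

Let $G$ be the sum, over the added questions, of the maximum of their two or three affine functions. It has positive bend on their walls and zero bend elsewhere.

Finally, choose pairwise distinct *levels* $y_j^0\in(0,1/6)$ and $y_j^1\in(5/6,1)$, with a common denominator $O(s)$. For $k\in\{0,1\}^K$, let $y^k=(y_j^{k_j})_j$. For a function $f$ on $D$, let $f_k=f(\cdot,y^k)$. Let $\rho_v$ be the distribution on $\Omega_1$ that corresponds to $y^k$ for $k=(k(v),1,\dots,1)$.

The slice $y=y^k$ meets no side wall, and no hyperplane asked in (Q3)–(Q5). In particular, $x_i\otimes\rho_v$ has a unique correct response.

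STEP 3: *From solutions to payoffs.* Let $\tilde T$ satisfy (C1)–(C5). Let $\kappa(y,\tau)\in\{0,1\}^K$ be the indicator of the set $\{j:y_j>\tau\}$, and define
$$h(x,y)=\int_{1/3}^{\varphi(x)}\tilde T(\kappa(y,\tau))\,d\tau. \tag{3}$$
This function is continuous. It is affine wherever the piece of $\varphi$ and the order of the numbers $1/3$, $\varphi(x)$ and $y_j$ are fixed. We examine the four kinds of generic points at which it can bend.

1. *On a hyperplane of $\mathcal H_0\cup\mathcal H_1$.* The bend is $\tilde T(k)$ times that of $\varphi$, where $k=\kappa(y,\varphi(x))$.
   - On $\mathcal H_1$, a nonzero bend requires $y_{u_1}>\varphi(x)>1/3$. The point is then on a main wall of (Q2).
   - On $\mathcal H_0$ outside $W(\Upsilon)$, the bend is zero.
   - On $W(\Upsilon)$, the bend is positive if $k\in\tilde Z_+$. If $k\notin\tilde Z_+$, some coordinate fixed to 0 has $y_j>1/3$, or some coordinate fixed to 1 has $y_j<2/3$. The point is then on a main wall of (Q1).

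2. *Where $y_j=\varphi(x)$.* Locally, $h$ is an affine function plus $\partial_j\tilde T(k)\min(y_j,\varphi(x))$, with $k$ as above. If $j=u_t$ with $t\le r+1$, then by (C3) a nonzero bend requires $y_{u_{t+1}}>1/3$, and the point is on a main wall of (Q3). For other $j$, it is on a wall of (Q5).

3. *Where $y_i=y_j=\tau$ with $1/3<\tau<\varphi(x)$.* Locally, $h$ is an affine function plus $\partial_i\partial_j\tilde T(\kappa(y,\tau))\min(y_i,y_j)$. For pairs in $\mathcal P$ the bend is zero by (C5). For $\{u_t,u_*\}$ with $t\le r$, a nonzero bend requires $\kappa(y,\tau)\notin Z_t$ by (C4), and the point is on a main wall of (Q4). All other pairs are covered by (Q5).

4. *Where $y_j=1/3$.* The point is on a wall of (Q5).

So, away from the walls of the added questions, the bend of $h$ is positive on $W(\Upsilon)$ and zero elsewhere. It follows that $f=h+\Lambda G$ fits $\mathcal Q_S$ for some $\Lambda=O(1+\max|\tilde T|)$. Lemma 4.1 gives a truthful payoff with $V_\Pi=f\circ\pi$.

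On the slices, $h_k=\tilde T(k)(\varphi-1/3)$. The function $G_k$ is a sum of affine functions and of functions $|\ell|$ with $\ell\in\mathcal H_0\cup\mathcal H_1$. Hence $\lambda(f_k)=\tilde T(k)$. By Step 1 and Lemma 5.1, every solution of $S$ is of the form $\xi_\Pi$.

STEP 4: *From payoffs to solutions.* Let $\Pi$ be truthful, and let $f$ be given by Lemma 4.1. Every slice $f_k$ lies in $\mathcal E$, with the same bends as $f$ at the corresponding points. Define $\tilde T(k)=\lambda(f_k)$. We check (C1)–(C5).

*Conditions (C1) and (C2).* If $k\in\tilde Z_+$, the slice misses the main walls of (Q1). So $f_k\in\mathcal E_0$, and its bends on $W(\Upsilon)$ are positive. Lemma 5.2(c) gives (C1). If $k$ has $u_1=0$, the slice misses the main walls of (Q2). So $f_k$ has no bend along $\mathcal H_1$, and Lemma 5.2(b) gives (C2).

*Condition (C3).* Let $j=u_t$ with $t\le r+1$. Fix the other coordinates of $y$ at levels, with $y_{u_{t+1}}$ at its lower level. Consider the prism in which $x$ is any interior point and $y_j\in[y_j^0,y_j^1]$. The main walls $y_j=\varphi_\sigma(x)$ are absent from it, and so are all side walls of index other than $j$.

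The remaining walls either lie in the vertical hyperplanes $\mathcal H_0\cup\mathcal H_1$, or are graphs $y_j=\psi(x)$. There are three possibilities for $\psi$:

- a constant, equal to $1/3$ or to a level;
- $\theta\pm|\ell|/M$ with $\ell\in\mathcal H_0\cup\mathcal H_1$;
- $\theta-|y_{u_{t-1}}-\varphi_\sigma(x)|/M$, which is affine in $x$ because the level $y_{u_{t-1}}$ lies outside $[1/3,2/3]$.

In every case $\lambda(\psi)=0$, and the graphs are pairwise disjoint.

The affine pieces of $f$ on the two sides of a vertical hyperplane differ by a function of $x$ alone. So the derivative of $f$ in $y_j$ is constant on each of the connected regions into which the graphs cut the prism. Integrating from $y_j^0$ to $y_j^1$ shows that $\partial_jf_k$ is a linear combination of the functions $\psi$ and a constant. Applying $\lambda$ gives (C3).

*Conditions (C4) and (C5).* Let $\{i,j\}$ be a pair in $\mathcal P$, or the pair $\{u_t,u_*\}$ with $t\le r$. Fix the other coordinates of $y$ at the levels given by $k$, where $k\in Z_t$ in the second case. Fix an interior point $x$ off $\mathcal H_0\cup\mathcal H_1$. Restrict $f$ to the rectangle $[y_i^0,y_i^1]\times[y_j^0,y_j^1]$.

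There is no wall along $y_i=y_j$. In the first case this comparison is never asked, and in the second its main walls miss the rectangle.

A side wall that meets the rectangle has index $i$ or $j$. Its function $\ell$ involves neither $y_i$ nor $y_j$. Indeed, no $\ell$ in (Q1)–(Q4) involves a coordinate of $J$, the indices in (Q4) all lie in $J$, and (Q3) links only consecutive $u$'s, whereas $u_t$ and $u_*$ are not consecutive.

So every wall meets the rectangle in segments parallel to its sides, and $f$ is affine on each cell of a rectangular grid. The mixed second difference vanishes on each grid cell, and by summation on the whole rectangle. Thus $\partial_i\partial_jf_k(x)=0$, and by continuity this holds for every $x$. Applying $\lambda$ gives (C4) and (C5).

Finally, for fixed $\rho_v$, the function $x\mapsto V_\Pi(x\otimes\rho_v)$ differs from the corresponding slice of $f$ by an affine function. Hence $\xi_\Pi(v)=\tilde T(k(v),1,\dots,1)$. By Step 1 and Lemma 5.1, $\xi_\Pi$ solves $S$. □

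## 6. LOWER BOUNDS

### 6.1 Recognizing implementable questionnaires

For a fixed rational convex question $\Upsilon$ on $\Omega$, let EXTEND($\Upsilon$) be the following problem. The input is a finite set $\Omega_1$ and a list of rational largest-mean questions on $\Omega\times\Omega_1$, each with at most three answers. The task is to decide whether this list, together with $\Upsilon$, is directly implementable. As before, $n$ is the number of outcomes and $L$ is the input length.

**THEOREM 6.1.** *If $\Upsilon$ is directly implementable, the answer to* EXTEND($\Upsilon$) *is always yes. Otherwise the problem is EXP-complete, and there is $\varepsilon>0$ such that no deterministic algorithm solves it in time $2^{\varepsilon n}L^{O(1)}$.*

PROOF. The first claim follows by adding payoffs, and membership in EXP is Proposition 4.1.

Take a language decidable in time $2^{O(p)}$, where $p=p(N)\ge N$ is a polynomial in the input length $N$. By Chandra, Kozen and Stockmeyer [4], it is decided by an alternating machine that uses space $O(p)$. Add a clock of $O(p)$ bits. Membership of an input is then the truth value of a start node $v_0$ in an acyclic graph on strings of $O(p)$ bits. Each node $v$ is a true leaf, a false leaf, or an AND or OR node with successors $v',v''$. Types and successors are computed by circuits of size $O(p)$, since a step changes the tape locally and increments the clock.

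Add a node $\top$, and write $\eta=\xi-\xi(\top)$. Impose
$$\begin{aligned}
\eta(v)&>0 &&\text{at true leaves},\\
\eta(v)&>\eta(v')+\eta(v'') &&\text{at AND nodes},\\
\eta(v)&>\eta(v'),\quad \eta(v)>\eta(v'') &&\text{at OR nodes},
\end{aligned}\tag{4}$$
together with $\eta(v_0)<0$. Each inequality takes the form of Definition 3 after padding with terms $\xi(\top)$. Unused indices $c$ repeat the last inequality. This gives a succinct system $S$ of size $O(p)$.

By induction, (4) forces $\eta>0$ at every true node. So $S$ has no solution if $v_0$ is true.

If $v_0$ is false, let $d(v)$ be the length of a longest path from $v$ to a leaf. Put $\eta(v)=\delta3^{d(v)}$ at true nodes and $\eta(v)=\delta3^{d(v)}-1$ at false nodes. For small $\delta>0$, this is a solution.

By Theorem 5.1, $\mathcal Q_S$ is directly implementable exactly when the input is rejected. Since EXP is closed under complement, the problem is EXP-hard.

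By the time hierarchy theorem [9], some language is decidable in time $2^{O(N)}$ but not in time $O(2^N)$. For this language, the reduction produces $n\le CN$ outcomes, for a constant $C$. Take $\varepsilon=1/(2C)$. □

### 6.2 The size of truthful payoffs

When every question is implementable by itself, averaging the payoffs weakens each incentive only by a factor equal to the number of questions. One other question can change this completely.

**THEOREM 6.2.** *Let $\Upsilon$ be a rational convex question that is not directly implementable. There are a constant $\delta>0$ and yes-instances of* EXTEND($\Upsilon$), *with $n$ arbitrarily large and $L=n^{O(1)}$, such that:*

*(a) Every truthful payoff with rational entries has an entry whose numerator or denominator has $2^{\Omega(n)}$ digits.*

*(b) For every truthful payoff with entries in $[0,1]$, there are a belief and a response that loses at most $2^{-2^{\Omega(n)}}$ in expectation, although the cell of its answer to $\Upsilon$ is at distance at least $\delta$ from the marginal belief on $\Omega$.*

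PROOF. Identify $\{0,1\}^p$ with $\{0,\dots,2^p-1\}$, and write $\eta=\xi-\xi(0)$. The inequalities $\eta(v+1)>2\eta(v)$, for $0\le v\le2^p-2$, form a solvable succinct system of size $O(p)$. Its questionnaire has $n=\Theta(p)$ outcomes. Every truthful payoff gives, through (1),
$$\eta(2^p-1)\ \ge\ 2^{2^p-2}\,\eta(1)>0. \tag{5}$$

For (a), each $\eta(v)$ is a combination of $O(n)$ entries, with coefficients of $O(\log n)$ digits. If all entries have at most $B$ digits, then $\eta(1)\ge2^{-O(n(B+\log n))}$ and $\eta(2^p-1)\le2^{O(B)}$. So (5) gives $B=2^{\Omega(n)}$.

For (b), we have $\eta(2^p-1)=O(1)$, so $\eta(1)\le2^{-2^{\Omega(n)}}$. Now $\eta(1)$ is the slack of the first inequality. It therefore equals $\lambda(f_k)$ for some $k\in\tilde Z_+$. By Lemma 5.2(c), $f_k$ has bend $O(\eta(1))$ on some facet of the arrangement $\mathcal H_0\cup\mathcal H_1$ that lies in $W(\Upsilon)$.

Let $x$ be the centroid of a chamber on one side of this facet. At a belief with coordinates $(x,y^k)$, consider the response that is correct on the other side. It loses $O(\eta(1))$, and its answer to $\Upsilon$ is wrong at $x$. The finitely many possible points $x$ depend only on $\Upsilon$, which gives $\delta$. □

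Long numbers are not the only obstacle to paying the expert.

**THEOREM 6.3.** *Let $\Upsilon$ be as in Theorem 6.2, and take any language in PSPACE. Its inputs can be mapped in polynomial time to yes-instances of* EXTEND($\Upsilon$) *with two properties. Each instance has a truthful payoff whose entries have polynomially many digits. Membership of the input is the sign of a polynomial-time computable linear combination of $O(n)$ entries of any truthful payoff.*

PROOF. Take the clocked configuration graph of a deterministic machine, viewed as a graph of OR nodes with $v'=v''$. Add a second copy in which true and false leaves are exchanged, with start node $\bar v_0$. Impose (4) on both copies, together with $\eta(v_0)+\eta(\bar v_0)<0$.

Exactly one start node is true. In any solution, $\eta$ is positive there, and hence negative at the other. So the sign of $\eta(v_0)$ decides the input, and (1) expresses $\eta(v_0)$ by $O(n)$ entries.

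An integer solution is $\eta(v)=1+d(v)$ at true nodes and $\eta(v)=1+d(v)-3(1+\max d)$ at false nodes. Its values have polynomially many digits. By (2), so do those of $\tilde T$. So, in turn, do $\Lambda$ and the coefficients of the affine pieces of $h+\Lambda G$, from which Lemma 4.1 builds the payoff. □

## 7. EXAMPLES

### 7.1 A conditional question

Return to the three-horse question $\Upsilon$ of the introduction. Put $\ell=P(1)-1/2$ and $m=P(2)-P(3)$. Its cells are $\{\ell\le0\}$, $\{\ell\ge0,\ m\ge0\}$ and $\{\ell\ge0,\ m\le0\}$.

**PROPOSITION 7.1.** *Let $\mathcal Q$ consist of this question and of convex questions with two answers, possibly on an enlarged outcome space. Then $\mathcal Q$ is directly implementable if and only if some added wall hyperplane other than $\ell$ contains the flat $\{\ell=m=0\}$.*

PROOF. IF PART. Write that hyperplane as $m=t\ell$. Let $G$ be $|\ell|$ plus the sum of $|\ell'|$ over the added hyperplanes $\ell'$. If $t=0$, then $G$ fits $\mathcal Q$. Otherwise $G+\max(0,\ \ell,\ \ell-m/t)$ fits $\mathcal Q$.

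ONLY IF PART. If there is no such hyperplane, then near some interior point of the flat the only walls are those of $\Upsilon$. A function that fits has three affine pieces there. The two pieces on $\{\ell\ge0\}$ each differ from the third by a multiple of $\ell$. They must also differ from each other by a nonzero multiple of $m$, which is impossible. □

The hyperplane $P(2)=1/4$ contains the flat, which proves the claim made in the introduction. For this $\Upsilon$, added questions with two answers give a problem that is solved by inspection, while three answers give an EXP-complete one. The bound of three answers in Theorem 6.1 is therefore best possible in general.

### 7.2 Locally truthful questions

Some triangulations of a triangle are not power diagrams, and they can be chosen with rational vertices [5]. Each is a convex question $\Upsilon$ on three outcomes to which Theorem 6.1 applies.

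Such a question is nevertheless truthful near every belief. At an interior vertex, use the gauge function of the polygon spanned by the unit vectors along the edges. At any other point, use the sum of $|\ell|$ over the interior edges through that point. Adding the payoffs of the other questions makes the whole questionnaire truthful on a neighborhood of any given belief. The problem thus remains EXP-complete for questionnaires that are promised to be locally truthful everywhere.

## 8. CONCLUSION AND FUTURE WORK

Merging a questionnaire into one question costs exponential time, and in the worst case no method avoids an exponential cost. Rational convex questions fall into two classes. A question that is truthful by itself can be combined freely with other truthful questions. Every other one, placed among truthful questions with at most three answers, can encode any exponential-time computation.

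The principal can escape by asking for more than she wants to know. Adding one yes/no question for each wall hyperplane always restores implementability, as in [10, Theorem 6.1]. Our results show that a constant number of such questions can make an exponential difference in the length of the payments.

Several problems remain open. With polynomially many questions, our bounds leave a gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We do not know the complexity for a general $\Upsilon$ when all added questions have two answers. It would also be interesting to know whether the problem stays hard when incorrect responses are tolerated on a small fraction of beliefs.

## 9. REFERENCES

[1] F. Aurenhammer. A Criterion for the Affine Equivalence of Cell Complexes in $R^d$ and Convex Polyhedra in $R^{d+1}$. *Discrete & Computational Geometry*, 2:49–64, 1987.

[2] S. Borgwardt and R. Frongillo. Power Diagram Detection with Applications to Information Elicitation. *Journal of Optimization Theory and Applications*, 181:184–196, 2019.

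[3] M.-C. Brandenburg, M. Grillo, and C. Hertrich. Decomposition Polyhedra of Piecewise Linear Functions. In *International Conference on Learning Representations*, 2025. arXiv:2410.04907.

[4] A. Chandra, D. Kozen, and L. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[5] J. De Loera, J. Rambau, and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.

[6] D. Dobkin, R. Lipton, and S. Reiss. Linear Programming Is Log-Space Hard for P. *Information Processing Letters*, 8(2):96–97, 1979.

[7] J. Feigenbaum, D. Koller, and P. Shor. A Game-Theoretic Classification of Interactive Complexity Classes. In *Proceedings of the Tenth Structure in Complexity Theory Conference*, pages 227–237, 1995.

[8] R. Frongillo and I. Kash. General Truthfulness Characterizations via Convex Analysis. *Games and Economic Behavior*, 130:636–662, 2021.

[9] J. Hartmanis and R. Stearns. On the Computational Complexity of Algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

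[10] N. Lambert and Y. Shoham. Eliciting Truthful Answers to Multiple-Choice Questions. In *Proceedings of the Tenth ACM Conference on Electronic Commerce*, pages 109–118, 2009.

[11] L. Lovász. Submodular Functions and Convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[12] C. Papadimitriou and M. Yannakakis. A Note on Succinct Representations of Graphs. *Information and Control*, 71(3):181–185, 1986.

[13] K. Rybnikov. Stresses and Liftings of Cell-Complexes. *Discrete & Computational Geometry*, 21:481–517, 1999.

[14] M. Saks and L. Yu. Weak Monotonicity Suffices for Truthfulness on Convex Domains. In *Proceedings of the Sixth ACM Conference on Electronic Commerce*, pages 286–293, 2005.

[15] L. Savage. Elicitation of Personal Probabilities and Expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
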